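# A Short Proof that Sub-Task Decomposition Enables Learning in Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models handle multi-step problems much better when their training text spells out the intermediate steps. Wies, Levine and Shashua (2023) gave a theoretical account of this effect. With such supervision, a randomly initialized recurrent network trained by SGD learns every polynomial-time function, including functions that are intractable to learn from final answers alone. Their proof imports a generalization theorem for recurrent networks, which in turn rests on a long perturbation theory. We give a direct proof for the same architecture and training rule, using only textbook probability. It needs one lemma on Gaussian matrices, one induction on positive semidefinite matrices, and the usual regret bound for gradient descent. We also correct the scaling of the initialization in the original statement.

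## 1 Introduction

Problems that require a chain of dependent steps are a persistent difficulty for language models. A successful remedy is to write the intermediate results into the training sequence, between the question and the answer (Cobbe et al., 2021; Nye et al., 2021). Wies et al. (2023) showed that this can turn an intractable learning problem into a tractable one.

**Theorem 1** (Informal; Wies et al., 2023). *Under a standard hardness assumption, some binary classification problem on $d$ bits has both of the following properties.*

- *Given the results of its sub-tasks during training, an Elman network of polynomial width, trained by SGD from a Gaussian initialization, reaches zero-one loss $\epsilon$ in $\mathrm{poly}(d,1/\epsilon)$ updates.*
- *Given only final answers, no polynomial-time algorithm reaches zero-one loss $1/2-\epsilon$ for any constant $\epsilon>0$.*

The second property is classical, and the difficulty lies in the first. A single random matrix is applied at every time step, so the steps are dependent, and naive estimates are exponential in the sequence length. The same matrix must also learn a different sub-task at each step.

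Wies et al. obtain the first property from a theorem of Wang et al. (2021). That theorem computes the tangent kernel of the network through re-randomization and estimates of forward and backward correlations. It also builds on the perturbation theory of Allen-Zhu, Li and Song (2019).

We replace this entire chain and use none of its lemmas. There are three simplifications.

1. **One probabilistic tool.** Each computation we study multiplies the recurrent matrix by only a few vectors, so it takes place inside a tall Gaussian matrix. A uniform law of large numbers for that matrix handles all dependence between time steps. Its tail is strong enough for a union bound over the activation patterns that training can reach.
2. **No backward correlations.** We test the gradient against its last-step term, a rank-one matrix determined by the forward pass. The full tangent kernel is never computed.
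3. **One induction for all sub-tasks.** A matrix inequality shows that the hidden state retains both the current time and each past token. This gives a margin for all time steps simultaneously.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 derives the learning guarantee from two lemmas, which are proved in Appendices A–C. Section 5 deduces Theorem 1.

## 2 Related Work

Analogues of Theorem 1 are known for other learners. Malach (2024) uses a separate linear predictor at each time step. Joshi et al. (2025) and Magen et al. (2026) use one shared linear threshold, fitted by linear programming. Learning is a convex problem in these models, so their learning arguments are short, but they say nothing about SGD on a recurrent network. Kim and Suzuki (2025) analyze a transformer on the parity task.

For recurrent networks, Allen-Zhu and Li (2019) and Panigrahi and Goyal (2021) give guarantees for other concept classes, and Cayci and Eryilmaz (2024) treat diagonal recurrent matrices. The closest work is Wang et al. (2021), whose theorem concerns a single output, with outputs at all time steps addressed in remarks. We know of no other route to Theorem 1 for this network.

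Several of our ingredients are borrowed. From Allen-Zhu, Li and Song (2019) we take Gram–Schmidt conditioning on the recurrent matrix, the splitting of a vector into short blocks to bound an operator norm, and the counting of sign changes. Gaussian conditioning is also central to Yang (2019). Our uniform law is a variant of the weight distribution condition of Hand and Voroninski (2018). The function $\kappa$ below is the arc-cosine kernel of Cho and Saul (2009). Bounding a kernel below by one term of its power series follows Arora et al. (2019) and Wang et al. (2021). Keeping only the last layer of the tangent kernel is a familiar device for feed-forward networks. The passage from a margin to an SGD guarantee follows Cao and Gu (2019) and Ji and Telgarsky (2020).

## 3 The Sequence-to-Sequence Model and Its Training

A *decomposed task* has an input length $d$ and a total length $T>d$. It assigns a label $y_u\in\{\pm1\}$ to each binary string $u$ with $d\le|u|\le T$. It has *fan-in* $N\ge1$ if, for each $t$, the labels of strings of length $t$ depend only on a set $S_t$ of at most $N$ positions. Every member of the hypothesis class $\mathcal H_{\phi(T,\psi,N)}$ of Wies et al. is such a task.

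An input $x\in\{0,1\}^d$ is drawn from an arbitrary distribution $\mathcal D$. It is extended to $z\in\{0,1\}^T$ by repeatedly appending the bit $(1+y_u)/2$ to the current string $u$. The final answer is $y_z$.

The network has parameters $W\in\mathbb R^{m\times m}$, $A\in\mathbb R^{m\times2}$ and $B,M_0\in\mathbb R^m$. If $u$ consists of a string $u^-$ followed by a bit $c$, with one-hot encoding $\mathbf e_c$, then
$$g_\emptyset=M_0,\qquad g_u=Wh_{u^-}+A\mathbf e_c,\qquad h_u=\mathrm{ReLU}(g_u),\qquad f_u(W)=B^\top h_u .$$
At test time the network extends $x$ using the signs of its own outputs in place of the labels. We write $\mathrm{err}(W)$ for the probability that its final answer is wrong. Training uses the true sequence $z$ and the loss
$$L_z(W)=\frac1{T-d}\sum_{u\text{ prefix of }z,\ |u|\ge d}\ell\big(y_uf_u(W)\big),\qquad \ell(s)=\log(1+e^{-s}).$$

> **Algorithm 1.** Draw all entries independently: those of $W^{(0)}$ and $M_0$ from $N(0,2/m)$, those of $A$ from $N(0,2\alpha^2/m)$ with $\alpha^2=T^{-3}$, and those of $B$ from $N(0,1)$. For $i=1,\dots,n$, draw a fresh sequence $z_i$ and set
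> $$W^{(i)}=W^{(i-1)}-\eta\nabla L_{z_i}(W^{(i-1)}),\qquad \eta=\frac1{m\sqrt n}.$$

Gradients are computed by backpropagation. Let $D_u$ be the diagonal matrix that indicates the positive coordinates of $g_u$. When a string $u$ of length $t$ is fixed, we index its prefixes by their lengths. Then
$$\nabla f_u=\sum_{s=1}^tJ_{t,s}^\top B\,h_{s-1}^\top,\qquad J_{t,s}=D_tWD_{t-1}\cdots WD_s. \tag{1}$$

**The initial scales.** Wies et al. print the variances $1/m$ for $B$ and $2/m$ for $A$. The former needs correction, since with it a wide network keeps its initial predictions throughout training. For $A$ we use the variance under which Wang et al. (2021, Sections 3–4) derive the imported theorem. Theorem 1 also holds with the printed variance of $A$. Appendix D proves both claims.

## 4 Learnability of Decomposed Tasks

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\epsilon,\delta\in(0,1/2)$, and suppose that*
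$$n\ge\Big(C^N\,T^{3N+8}\,\epsilon^{-1}\log^2\tfrac1{\epsilon\delta}\Big)^2,\qquad m\ge(n/\delta)^C.$$
*Then for every task of fan-in $N$ and every $\mathcal D$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\frac1n\sum_{i=1}^n\mathrm{err}(W^{(i)})<\epsilon .$$

This corresponds to Theorem 2 of Wies et al. In their bound the exponent $3N+8$ is replaced by $3N+16$ plus the degree of the polynomials representing the sub-tasks.

From now on $W=W^{(0)}$, and quantities without an argument are evaluated at initialization. Put $\gamma=C_0^{-N}T^{-3N-6}$, where $C_0$ is an absolute constant fixed in Lemma 6. We use the following conventions.

- $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.
- $X\lesssim Y$, or $X=\tilde O(Y)$, means $|X|\le(T\log m)^{O(1)}Y$. Since $C$ is large, each fixed positive power of $m$ that occurs below exceeds such factors, even after they are multiplied by $1/\gamma$.
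- "With high probability" means with probability $1-O(1/m)$ over the initialization.
- A matrix $\Delta$ is *small* if $\|\Delta\|_F\le m^{-0.45}$.

The first lemma says that the network is nearly linear in $W$ around its initialization.

**Lemma 1.** *With high probability, for all $u$ with $1\le|u|\le T$ and all small $\Delta$, we have $\|h_u\|\le2$ and*
$$\|\nabla f_u(W+\Delta)\|_F=O(T^2\sqrt m),\qquad \|\nabla f_u(W+\Delta)-\nabla f_u(W)\|_F\lesssim m^{0.4},$$
$$\big|f_u(W+\Delta)-f_u(W)-\langle\nabla f_u(W+\Delta),\Delta\rangle\big|\le1.$$

The second says that a single direction improves all sub-tasks at once.

**Lemma 2.** *With high probability there is a matrix $U$ with $\|U\|_F^2\le8/(\gamma m)$ such that $y_u\langle\nabla f_u(W+\Delta),U\rangle\ge1$ for all $u$ with $d\le|u|\le T$ and all small $\Delta$.*

*Proof of Theorem 2.* Given $W,A,M_0$, each $f_u(W)$ is a centered Gaussian of variance $\|h_u\|^2$, and there are fewer than $2^{T+1}$ strings. So with probability at least $1-\delta/2$, both lemmas apply and all $|f_u(W)|$ are at most $F=O(\sqrt{T+\log(1/\delta)})$. Fix such an initialization.

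Write $\Delta_i=W^{(i)}-W$ and $\nabla_i=\nabla L_{z_i}(W^{(i-1)})$. The weights in the loss sum to at most $2$, and $|\ell'|\le1$. Hence $\|\nabla_i\|_F=O(T^2\sqrt m)$ whenever $\Delta_{i-1}$ is small. By induction $\|\Delta_i\|_F=O(T^2\sqrt{n/m})$, and every $\Delta_i$ is small.

Let $\Lambda=\log(8T/\epsilon)$ and $\Delta^*=(F+1+\Lambda)U$. For small $\Delta$, the two lemmas give
$$y_uf_u(W+\Delta)-y_u\langle\nabla f_u(W+\Delta),\Delta-\Delta^*\rangle\ge\Lambda.$$
By convexity, $\ell(s)\le\ell(s^*)+\ell'(s)(s-s^*)$. Take $s=y_uf_u(W+\Delta)$, take $s^*$ to be the left side above, and sum over prefixes. This yields
$$L_{z_i}(W^{(i-1)})\le2e^{-\Lambda}+\langle\nabla_i,\Delta_{i-1}-\Delta^*\rangle. \tag{2}$$
The inner product equals
$$\frac{\|\Delta_{i-1}-\Delta^*\|_F^2-\|\Delta_i-\Delta^*\|_F^2}{2\eta}+\frac\eta2\|\nabla_i\|_F^2 .$$
Summing over $i$, we obtain
$$\frac1n\sum_{i=1}^nL_{z_i}(W^{(i-1)})\le\frac\epsilon{4T}+O\Big(\frac{(F+\Lambda)^2/\gamma+T^4}{\sqrt n}\Big)\le\frac{3\epsilon}{8T}.$$

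If $y_uf_u>0$ on every labeled prefix of $z$, then at test time the network reproduces $z$ and answers correctly. A wrong final answer therefore forces $L_z\ge1/(2T)$. So $W^{(i-1)}$ errs on the $i$-th input for at most $3\epsilon n/4$ indices $i$.

Given the past, the probability of this error is $\mathrm{err}(W^{(i-1)})$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$\frac1n\sum_{i=1}^n\mathrm{err}(W^{(i-1)})\le\frac{3\epsilon}4+\sqrt{\frac{2\log(2/\delta)}n}.$$
Shifting the index adds at most $1/n$, and the total is below $\epsilon$. ∎

## 5 Universality and the Gap with End-to-End Learning

Consider a Boolean circuit with $d$ inputs and $s\ge2$ gates, each reading at most two wires. List the gates in topological order, ending with the output gate, and use their values as labels. This is a decomposed task with $N=2$ and $T=d+s-1$. Theorem 2 therefore applies with polynomial $n$ and $m$ to every polynomial-size circuit, and hence to every function in $\mathbf P$. Bit-subset parity, decomposed as a tree of XOR gates, is one example.

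For the negative part we allow either of the assumptions used by Wies et al.

**(i) One-way functions exist.** Then there is a pseudorandom function family (Goldreich et al., 1986; Håstad et al., 1999). This is a polynomial-time family $\mathsf F_{\mathsf k}:\{0,1\}^d\to\{\pm1\}$ such that, for a random key $\mathsf k$, no polynomial-time oracle algorithm distinguishes $\mathsf F_{\mathsf k}$ from a uniformly random function with non-negligible advantage.

**(ii) Refuting random $K$-SAT with $d^{\,c(K)}$ clauses on $d$ variables is hard, for some $c(K)\to\infty$.** Then no polynomial-time algorithm learns DNF formulas with $d$ terms under all distributions, even to error $1/2-1/\mathrm{poly}(d)$ (Daniely and Shalev-Shwartz, 2016, main theorem and the remark on boosting).

The formal version of Theorem 1 now follows.

**Corollary 1.** *Under (i) or (ii), there is a class of functions on $\{0,1\}^d$ with the following properties.*

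- *With gate values as supervision, Algorithm 1 achieves average error below $\epsilon$ with probability at least $1-\delta$, for every target and distribution. Both $n$ and $m$ are polynomial in $d,1/\epsilon,1/\delta$.*
- *From final answers alone, no polynomial-time algorithm learns the class to error $1/2-\epsilon$, for any constant $\epsilon>0$. Under (i), its probability of success is negligible for a random target and uniform inputs.*

*Proof.* Both classes above have polynomial-size circuits, which gives the first property. Under (ii), the second property is the quoted result.

Under (i), run the learner on uniform examples labeled by the oracle, and test its hypothesis on $d$ fresh uniform points. Accept if the fraction of mistakes is at most $1/2-\epsilon/2$. By Hoeffding's inequality, a hypothesis of error at most $1/2-\epsilon$ is accepted with probability at least $1-e^{-\epsilon^2d/2}$.

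For a random oracle, the test points are distinct and unseen except with negligible probability. Their labels are then independent fair signs, so acceptance has negligible probability. By pseudorandomness, the learner succeeds on $\mathsf F_{\mathsf k}$ with negligible probability. ∎

## 6 Discussion

The proof shows why one recurrent matrix can serve many sub-tasks. The last-step gradient is a product of two factors. The previous hidden state identifies the time step, and the current activation pattern supplies nonlinear features of the past tokens. Their product gives each time step features of its own.

**Limitations.** Like the original analysis, ours stays near initialization and involves polynomials of high degree. When $A$ has variance $2/m$, we handle only inputs with a fixed prefix. This suffices for Theorem 1, but we make no claim about unpadded inputs at that scale.

## A The Network at Initialization

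We use two textbook facts (Vershynin, 2018).

- An $a\times b$ standard Gaussian matrix has operator norm above $\sqrt a+\sqrt b+s$ with probability at most $e^{-s^2/2}$. In particular, $\|W\|\le3$ and $\|B\|\le2\sqrt m$ with high probability.
- The unit sphere of $\mathbb R^j$ has a $\nu$-net of size at most $(1+2/\nu)^j$. The norm of a linear map is at most twice its maximum on a $\frac12$-net. The same holds for a bilinear form and pairs of points from a $\frac14$-net.

### A.1 A Gaussian lemma

Call $w_1,\dots,w_q\in\mathbb R^m$ a *query sequence* if each $w_j$ is a function of $A,B,M_0$ and $Ww_1,\dots,Ww_{j-1}$.

**Lemma 3.** *For each query sequence with $q\le3T$, there is an $m\times(q+4)$ standard Gaussian matrix $G$ with the following properties.*

*(a) Its last four columns are $A\mathbf e_0,A\mathbf e_1,M_0,B$, rescaled to unit variance. Moreover, $Ww_j=\sqrt{2/m}\,Gb_j$, where the $b_j$ are supported on the first $q$ coordinates and $\langle b_i,b_j\rangle=\langle w_i,w_j\rangle$.*

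*(b) Let $0<\xi\le1$. Except with probability $m^{O(T)}e^{-\Omega(\xi^2m)}$, the rows $G_i$ satisfy*
$$\Big|\frac1m\sum_{i=1}^m\Phi(G_i)-\mathbb E_{x\sim N(0,I)}\Phi(x)\Big|\le\xi$$
*simultaneously for all $\Phi=1[\varphi_1>0]\,1[\varphi_2>0]\,\varphi_3\varphi_4$. Here the $\varphi_j$ are affine, and the coefficient vectors of $\varphi_3,\varphi_4$, including the constant term, have norm at most $1$.*

*Proof.* (a) Gram–Schmidt gives orthonormal $o_1,\dots,o_q$ with $w_j\in\mathrm{span}(o_1,\dots,o_j)$. If $w_j$ adds no new direction, choose $o_j$ by any fixed rule. Then $o_j$ is a function of $A,B,M_0,Wo_1,\dots,Wo_{j-1}$.

By induction and rotation invariance, conditioning on these leaves the law of $W$ on the orthogonal complement of $o_1,\dots,o_{j-1}$ unchanged. Hence the vectors $\sqrt{m/2}\,Wo_j$ are independent standard Gaussians, independent of $A,B,M_0$. Take them as the first $q$ columns of $G$, and let $b_j$ list the coordinates of $w_j$ in the basis $(o_i)$.

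(b) The deviation is bilinear in $(\varphi_3,\varphi_4)$. It therefore suffices to bound it by $\xi/2$ on the $e^{O(T)}$ pairs from a $\frac14$-net. Fix one pair, and let $Z$ be $m$ times the supremum of the deviation over $\varphi_1,\varphi_2$.

By Sauer's lemma, the two indicators take only $m^{O(T)}$ patterns on the rows of $G$. Let $\sigma_i$ be independent uniform signs. Symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.1), followed by a sum over patterns, gives
$$\mathbb Ee^{\lambda Z}\le\mathbb E\sup_{\varphi_1,\varphi_2}e^{2\lambda|\sum_i\sigma_i\Phi(G_i)|}\le m^{O(T)}\Big(\mathbb E\cosh\big(2\lambda\varphi_3(G_1)\varphi_4(G_1)\big)\Big)^m\le m^{O(T)}e^{O(\lambda^2m)}.$$
The last step holds for $\lambda>0$ below an absolute constant, because a product of two Gaussians is sub-exponential. Apply Markov's inequality with $\lambda$ a small constant multiple of $\xi$. ∎

Since (b) is uniform, we may apply it to coefficients that depend on $G$. This is how we handle the reuse of $W$.

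Suppose the queries include the hidden states of all proper prefixes of $u$ and $v$. By (a), $g_u=\sqrt{2/m}\,Ga_u$ for a vector $a_u$ whose last coordinate is zero, and likewise for $v$ and all prefixes. For nonempty $u,v$,
$$\|a_\emptyset\|=1,\qquad\langle a_\emptyset,a_u\rangle=0,\qquad\langle a_u,a_v\rangle=\langle h_{u^-},h_{v^-}\rangle+\alpha^2\,1[u,v\text{ end in the same bit}]. \tag{3}$$

### A.2 Products along the sequence

Fix a string of length $T$ and put $k=m^{0.8}$. Call diagonal matrices $E_1,\dots,E_T$ with entries in $[0,1]$ *admissible* if they differ from $D_1,\dots,D_T$ in at most $k$ entries altogether. Write $J^E_{t,s}=E_tWE_{t-1}\cdots WE_s$.

**Lemma 4.** *With high probability, $\|J^E_{t,s}\|=O(T)$ for all strings, all admissible $E$ and all $s\le t$.*

*Proof.* The norm is convex in each entry of each $E_j$. So we may assume that $E$ arises from $D$ by flipping at most $k$ entries. Fix the string, $s$, $t$, the positions of the flips, and a unit vector $w$. Let $G_I$ consist of the at most $k$ rows of $G$ in which a flip occurs.

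Query the hidden states, and then the vectors $w_j=J^E_{j,s}w$ for $s\le j<t$. Apply Lemma 3 with $\xi=1/T$. Except with probability $e^{-m/(C_1T^2)}$, for an absolute constant $C_1$, part (b) holds and $\|G_I\|^2\le9m/T$. If $b$ represents $w_{j-1}$, then
$$\|w_j\|^2\le\frac2m\Big(\sum_i1[\langle G_i,a_j\rangle>0]\langle G_i,b\rangle^2+\|G_Ib\|^2\Big)\le\Big(1+\frac{20}T\Big)\|w_{j-1}\|^2.$$
Here we used that $1[\langle x,a_j\rangle>0]\langle x,b\rangle^2$ has Gaussian mean at most $\|b\|^2/2$, by the symmetry $x\mapsto-x$. Thus $\|J^E_{t,s}w\|\le e^{10}$.

Split the $m$ coordinates into $O(T^2)$ blocks of size at most $m/(4C_1T^2)$. The unit vectors supported on one block have a $\frac12$-net of size at most $e^{m/(2C_1T^2)}$. There are only $e^{\tilde O(k)}$ choices of string, times, flips and block. By a union bound, with high probability every $J^E_{t,s}$ has norm at most $2e^{10}$ on every block. Cauchy–Schwarz over the blocks gives $O(T)$. ∎

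### A.3 The last-step gradient

For standard Gaussians $X,Y$ with correlation $\rho$, put $\kappa(\rho)=2\,\mathbb E[\mathrm{ReLU}(X)\mathrm{ReLU}(Y)]$. The classical formulas (Cho and Saul, 2009) give $\kappa(0)=1/\pi$, $\kappa(1)=1$ and
$$\kappa'(\rho)=2\Pr[X>0,\,Y>0]=\frac12+\frac{\arcsin\rho}\pi .$$
In particular, $\kappa$ is $1$-Lipschitz and $\kappa'$ is $\frac12$-Hölder.

Let $r_t=\sqrt{1+t\alpha^2}$ and $r_u=r_{|u|}$. Imitating (3), define symmetric matrices indexed by strings. For nonempty $u,v$, set
$$\Sigma(\emptyset,\emptyset)=1,\qquad\Sigma(\emptyset,u)=0,\qquad\Sigma(u,v)=K(u^-,v^-)+\alpha^2\,1[u,v\text{ end in the same bit}],$$
where, for all strings,
$$\rho(u,v)=\frac{\Sigma(u,v)}{r_ur_v},\qquad K(u,v)=r_ur_v\,\kappa(\rho(u,v)).$$
Induction and Cauchy–Schwarz show that $\rho(u,u)=1$ and $|\rho(u,v)|\le1$.

For nonempty strings, the last term of (1) and its limiting kernel are
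$$V_u=D_uB\,h_{u^-}^\top,\qquad\Theta(u,v)=\tfrac12\,\kappa'(\rho(u,v))\,K(u^-,v^-).$$

**Lemma 5.** *With high probability, the following hold for all nonempty $u,v$ of length at most $T$.*

*(a) $\|h_u\|\le2$, and only $O(m^{0.7})$ coordinates of $g_u$ have absolute value below $m^{-0.8}$.*

*(b) $|\langle V_u,V_v\rangle-m\Theta(u,v)|\lesssim m^{0.85}$.*

*(c) $|\langle\nabla f_u-V_u,V_v\rangle|\lesssim m^{0.7}$.*

*Proof.* Fix $u,v$ and let $t=|u|$. Query the hidden states of the proper prefixes of both strings. Then, along $u$, query
$$w_0=0,\qquad w_j=D_j(Ww_{j-1}+V_vh_{j-1})\quad(1\le j<t).$$
Apply Lemma 3 with $\xi=m^{-0.3}$. Its failure probability permits a union bound over all pairs $u,v$.

If $\hat\rho$ is the cosine of the angle between $a_u$ and $a_v$, the lemma gives
$$\langle h_u,h_v\rangle=\|a_u\|\|a_v\|\big(\kappa(\hat\rho)+O(\xi)\big),\qquad B^\top D_uD_vB=m\big(\tfrac12\kappa'(\hat\rho)+O(\xi)\big). \tag{4}$$
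The same holds for any two prefixes of these strings.

(a) Use (3) and (4) with the two strings equal. By induction on the length, $\|a_u\|$ and $\|h_u\|$ are both $r_u(1+O(T\xi))$. This bounds $\|h_u\|$ and shows that $\|a_u\|\ge1/2$. The coordinates in question correspond to rows of $G$ in the slab $|\langle x,a_u\rangle|<m^{-0.3}/\sqrt2$. The slab has Gaussian measure $O(m^{-0.3})$, and Lemma 3(b) applies to its indicator.

(b) Put $e(u,v)=|\langle a_u,a_v\rangle-\Sigma(u,v)|$, which vanishes if either string is empty. The norm estimates give $r_ur_v|\hat\rho-\rho(u,v)|\le e(u,v)+\tilde O(\xi)$. Since $\kappa$ is $1$-Lipschitz, (4) yields
$$|\langle h_u,h_v\rangle-K(u,v)|\le e(u,v)+\tilde O(\xi).$$
By (3), $e(u,v)\le e(u^-,v^-)+\tilde O(\xi)$. The errors only add, so all of them are $\tilde O(\xi)$. Finally,
$$\langle V_u,V_v\rangle=(B^\top D_uD_vB)\langle h_{u^-},h_{v^-}\rangle=m\Theta(u,v)+\tilde O(m\sqrt\xi).$$

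(c) The vector $w_j$ is the backpropagation derivative of $h_j$ in the direction $V_v$. Hence
$$\langle\nabla f_u-V_u,V_v\rangle=B^\top D_tWw_{t-1}=\sqrt{2/m}\,\sum_iG_{i,q+4}\,1[\langle G_i,a_u\rangle>0]\,\langle G_i,b\rangle,$$
where $b$ represents $w_{t-1}$. Both $a_u$ and $b$ have last coordinate zero, so the corresponding Gaussian mean vanishes. The expression is therefore at most $\sqrt{2m}\,\xi\|w_{t-1}\|$ in absolute value. By Lemma 4,
$$\|w_{t-1}\|=\Big\|\sum_{s<t}J_{t-1,s}V_vh_{s-1}\Big\|\lesssim\sqrt m,$$
which proves (c). ∎

## B Proof of the Linearization Lemma

*Proof of Lemma 1.* Assume the conclusions of Lemmas 4 and 5. The matrices $D_tW\cdots D_{j+1}W$ have norm $O(T)$ and do not depend on $B$. A Gaussian tail bound and a union bound show that, with high probability,
$$\|B^\top D_tW\cdots D_{j+1}W\|_\infty\lesssim1\qquad\text{for all strings and all }j\le t. \tag{5}$$
Empty products are the identity. The rest of the argument is deterministic. Fix a string and a small $\Delta$, and use primes for quantities at $W'=W+\Delta$.

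*Admissible products.* Let $\hat J^E_{t,s}$ be $J^E_{t,s}$ with $W'$ in place of $W$. Telescoping gives
$$\hat J^E_{t,s}-J^E_{t,s}=\sum_{j=s+1}^tJ^E_{t,j}\,\Delta\,\hat J^E_{j-1,s},$$
$$J^E_{t,s}-J_{t,s}=\sum_{j=s}^t(D_tW\cdots D_{j+1}W)(E_j-D_j)(WE_{j-1}\cdots WE_s).$$
Let $E$ be admissible. By induction on $t-s$, the first difference has norm $O(T^3m^{-0.45})\le1$. For the second, combine (5) with the fact that $E_j-D_j$ has at most $k$ nonzero entries. Together these give
$$\|\hat J^E_{t,s}\|=O(T),\qquad\|B^\top(\hat J^E_{t,s}-J_{t,s})\|\lesssim\sqrt k=m^{0.4}. \tag{6}$$

*Few signs change.* Write $h'_t-h_t=E_t(g'_t-g_t)$, where $E_t$ is diagonal with entries in $[0,1]$ and agrees with $D_t$ wherever $D'_t$ does. Then
$$g'_t-g_t=W'(h'_{t-1}-h_{t-1})+\Delta h_{t-1},\qquad h'_t-h_t=\sum_{s=1}^t\hat J^E_{t,s}\,\Delta h_{s-1}. \tag{7}$$
We claim that $D'_t$ and $D_t$ differ in at most $k/T$ entries. Suppose this holds at all earlier times. Then (6) applies to the products that end before time $t$, and (7) gives $\|g'_t-g_t\|\lesssim m^{-0.45}$.

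A coordinate can change sign only if it starts below $m^{-0.8}$ in absolute value or moves by at least $m^{-0.8}$. Lemma 5(a) allows $O(m^{0.7})$ coordinates of the first kind. There are $\tilde O(m^{-0.9}/m^{-1.6})=\tilde O(m^{0.7})$ of the second kind. The total is below $k/T$, which proves the claim. Thus $E$ and $D'$ are both admissible, and $\|h'_t-h_t\|\lesssim m^{-0.45}$.

*Conclusion.* By (1) and (7), for $u$ of length $t$,
$$\nabla f_u(W')=\sum_s(\hat J^{D'}_{t,s})^\top B\,h_{s-1}'^\top,\qquad f_u(W')-f_u(W)=\Big\langle\sum_s(\hat J^E_{t,s})^\top B\,h_{s-1}^\top,\ \Delta\Big\rangle.$$
By (6), both sums are within $\tilde O(m^{0.4})$ of $\nabla f_u(W)$ in Frobenius norm. The linearization error is therefore $\tilde O(m^{0.4-0.45})\le1$. Finally, (1) and Lemma 4 give $\|\nabla f_u(W)\|_F=O(T^2\sqrt m)$. ∎

## C Proof of the Margin Lemma

In this section, functions act on matrices entrywise, $\circ$ is the entrywise product, and $\mathbf 1$ is the all-ones matrix. For a matrix indexed by strings, a subscript $t$ denotes its diagonal block on strings of length $t$.

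The power series of $\kappa$ and $\kappa'$ converge on $[-1,1]$ and have nonnegative coefficients. For odd $j$, the coefficient of $\rho^j$ in $\kappa'$ is at least $1/(\pi j^2)$. By Schur's theorem, entrywise products of positive semidefinite matrices are positive semidefinite. Expanding powers therefore gives, for $P,Y\succeq0$ such that the diagonal of $P+Y$ is at most $1$,
$$\kappa(P+Y)\succeq\kappa(P)+\kappa'(P)\circ Y,\qquad\kappa'(P+Y)\succeq\kappa'(P). \tag{8}$$
For $\lambda\in[0,1]$ we also have
$$\kappa(\lambda)\ge\lambda,\qquad\kappa'(\lambda)\ge1-\sqrt{(1-\lambda)/2}. \tag{9}$$
The first holds because $\kappa(1)=1$ and $\kappa'\le1$. For the second, write $\lambda=\cos\omega$ and use $\kappa'(\lambda)=1-\omega/\pi$ and $\omega/\pi\le\sin(\omega/2)$.

**Lemma 6.** *For every probability vector $(p_u)$ on the labeled strings,*
$$\sum_{u,v}p_up_v\,y_uy_v\,\Theta(u,v)\ge\gamma.$$

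*Proof.* Put $\mu=T^{-2}$ and $\theta=1-1/T$. Define
$$Y(u,v)=\mu\,\theta^{|u|}\,1[|u|=|v|],\qquad X_s(u,v)=1[u,v\text{ agree in position }s].$$
The matrix $Y$ records the time, and $X_s$ records the $s$-th token. We claim that $P=\Sigma-Y$ satisfies
$$P\succeq0,\qquad P_t\succeq(1-\mu)\mathbf 1+\alpha^2\theta^t\sum_{s=1}^tX_s. \tag{10}$$

We use induction on the maximal length $\tau$ of the strings. For $\tau=0$, $P$ is the scalar $1-\mu$.

Assume (10) up to length $\tau<T$. Let $R=\mathrm{diag}(r_u)$ and $Q=R^{-1}PR^{-1}$. Then $Q_t\succeq\lambda_t\mathbf 1$, where $\lambda_t=(1-\mu)/r_t^2\ge1-2/T^2$. By (9), $\kappa'(\lambda_t)\ge\theta$, so $\kappa'(Q_t)\succeq\theta\mathbf 1$ by (8). Since $Y$ is block diagonal, (8) gives
$$K\succeq R\kappa(Q)R+\kappa'(Q)\circ Y\succeq R\kappa(Q)R+\theta Y. \tag{11}$$
Thus $K-\theta Y\succeq0$. Applying (8) and (9) once more, at the base point $\lambda_t\mathbf 1$, gives
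$$(K-\theta Y)_t\succeq r_t^2\,\kappa(Q_t)\succeq(1-\mu)\mathbf 1+\theta\big(P_t-(1-\mu)\mathbf 1\big).$$
On strings of length at most $\tau+1$, the matrix $P$ is the direct sum of the scalar $1-\mu$ and the matrix
$$(K-\theta Y)(u^-,v^-)+\alpha^2\,1[u,v\text{ end in the same bit}].$$
The last term is positive semidefinite, and its block of length $t+1$ is $\alpha^2X_{t+1}$. This proves (10).

Since $\theta^T\ge1/4$ and $r_t^2\le2$, (10) and (11) imply
$$\rho\succeq0,\qquad\rho_t\succeq\frac{\alpha^2}8X_s\quad(s\le t),\qquad\big[K(u^-,v^-)\big]_{u,v}\succeq\frac\mu4\big[1[|u|=|v|]\big]_{u,v}.$$
Let $j\in\{N,N+1\}$ be odd. For each $t$, choose positions $s_1,\dots,s_j\le t$ that cover $S_t$, allowing repetitions. By Schur's theorem, $\Theta$ dominates the block diagonal matrix with blocks
$$\frac\mu8\kappa'(\rho_t)\succeq\frac\mu{8\pi j^2}\rho_t^{\circ j}\succeq c\;X_{s_1}\circ\cdots\circ X_{s_j},\qquad c=\frac\mu{8\pi j^2}\Big(\frac{\alpha^2}8\Big)^j.$$

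Partition the labeled strings by their length and their bits in the chosen positions. There are at most $T2^j$ cells, and the label is constant on each. The quadratic form in the lemma is therefore at least
$$c\sum_{\text{cells}}p(\text{cell})^2\ge\frac c{T2^j}=\frac1{8\pi j^2\,16^j\,T^{3j+3}}.$$
This is at least $\gamma$ for a suitable absolute constant $C_0$. ∎

*Proof of Lemma 2.* Let $V$ be the point of least Frobenius norm in the convex hull of the matrices $y_vV_v$. Lemmas 5(b) and 6 give $\gamma m/2\le\|V\|_F^2\lesssim m$. By minimality, $y_u\langle V_u,V\rangle\ge\|V\|_F^2$ for every labeled $u$. For small $\Delta$, Lemmas 5(c) and 1 give
$$|\langle\nabla f_u(W+\Delta)-V_u,\,V\rangle|\lesssim m^{0.7}+m^{0.9}.$$
This error is at most $\|V\|_F^2/2$. So $U=2V/\|V\|_F^2$ has the required properties. ∎

## D Extensions and the Initial Scales

Nothing in this appendix is needed for the proofs above.

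### D.1 Finite precision and full gradients

Wies et al. also allow an error of $O(1/m)$ in each entry of the gradient. Such an error has Frobenius norm $O(1)$. Let $\nabla_i$ denote the perturbed gradient. Its norm bound is unchanged, and (2) gains a term $O(\|\Delta_{i-1}-\Delta^*\|_F)=O(m^{-0.45})$. Theorem 2 therefore still holds.

The derivation of (2) applies to every sequence $z$, so it can be averaged over $\mathcal D$. This gives Theorem 2 for gradient descent on the population loss, without the martingale step.

### D.2 Theorem 1 when $A$ has variance $2/m$

Let $\alpha=1$. Take a task of total length $T_0\ge2$ and prepend $p=T_0^3$ zeros to every input, so that $T=p+T_0$. This padding is polynomial and does not affect hardness. Restrict all matrices to prefixes of strings that begin with $p$ zeros.

The value of $\alpha$ mattered in two places. The bound $\|h_u\|\le2$ becomes $\|h_u\|\le2\sqrt T$, which multiplies $F$ and the gradient bound by $\sqrt T$.

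The other place is Lemma 6. Put
$$\beta_t=1-\mu+\min(t,p),\qquad\lambda_t=\frac{\beta_t}{t+1},\qquad\theta_t=\kappa'(\lambda_t).$$
Use $\theta_t$ in place of $\theta$ on block $t$, and $\theta_0\cdots\theta_{t-1}$ in place of $\theta^t$. Since $X_s=\mathbf 1$ for $s\le p$, the same induction gives
$$P\succeq0,\qquad P_t\succeq\beta_t\mathbf 1+\theta_0\cdots\theta_{t-1}\sum_{p<s\le t}X_s.$$
We have $1-\lambda_t\le T^{-2}$ for $t\le p$, and $1-\lambda_t\le2T_0^{-2}$ for $t>p$. By (9),
$$\theta_0\cdots\theta_{T-1}\ge(1-1/T)^T(1-1/T_0)^{T_0}\ge1/16.$$
The rest of the proof applies with $\mu/16$ in place of $\mu/4$ and $1/(32T)$ in place of $\alpha^2/8$. So we may take $\gamma=T^{-O(N)}$, and Corollary 1 holds for the padded problem.

### D.3 Why $B$ cannot have variance $1/m$

Give $B$ variance $1/m$, keep $\eta=1/(m\sqrt n)$, and use either scale for $A$. Fix $T$ and $n$, and let $m\to\infty$. In this paragraph, constants may depend on $T$ and $n$.

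With probability tending to one, $W,A,B,M_0$ have bounded norms. Each $f_u$ then has bounded gradient and Lipschitz constant near $W$, so training changes it by $O(1/m)$. However, $f_u(W)$ is conditionally Gaussian with standard deviation $\|h_u\|/\sqrt m$, and $\|h_u\|\to r_u\ge1$ by the proof of Lemma 5. So with probability tending to one, no output ever changes sign.

Now let $\mathcal D$ be a point mass, and consider the two tasks with constant labels. The initial answer does not depend on the task. For one of them, every iterate therefore has error $1$ with probability at least $1/2-o(1)$. Theorem 2 of Wies et al. is asserted for all sufficiently large $m$, so it cannot hold with the scales as printed.
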